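# The critical dimension of a rank test for equal marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Schick test the equality of two continuous marginal distributions with a studentized quadratic form in $r_n$ cosine scores of the pooled ranks. They obtain asymptotic normality under the null hypothesis if the copula has a spectral gap and $r_n=o(n^{1/4})$. We find the exact range of this result among the sequences $r_n\to\infty$ with $r_n\le n^\kappa$ for some $\kappa<1$. Normality holds uniformly over the copulas with gap at least $\gamma\in(0,2)$ if and only if $r_n=o(n^{2/3}/\log^{4/3}n)$. It holds for every fixed absolutely continuous copula with a gap if and only if $r_n=O(n^{2/3}/\log^{4/3}n)$. The lower bounds come from explicit copula densities under which the statistic has a bias of order $r_n^2\log^2n/n$. The logarithm is caused by the ranks: if the common marginal is known, $r_n=o(n^{2/3})$ suffices.

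**Key words:** Increasing dimension; testing for equal marginals; rank statistic; Hoeffding decomposition; triangular truncation; Fejér kernel.

## 1. Introduction

Let $Z_j=(X_j,Y_j)$, $j=1,\dots,n$, be independent random vectors with a common law $P$ whose two marginals are equal and continuous. Let $\mathbb H$ be the empirical distribution function of the $2n$ pooled coordinates. Put $\psi_k(u)=\sqrt2\cos(\pi ku)$, $v=(\psi_1,\dots,\psi_{r_n})^\top$ and $\hat w_j=v(\mathbb H(X_j))-v(\mathbb H(Y_j))$. We study the statistic

$$S_n=\Big(\sum_{j=1}^n\hat w_j\Big)^\top\Big(\sum_{j=1}^n\hat w_j\hat w_j^\top\Big)^{-1}\Big(\sum_{j=1}^n\hat w_j\Big),$$

where the inverse of a singular matrix is understood in the Moore–Penrose sense. Since $S_n$ depends only on the ranks, we take the marginals of $P$ to be uniform on $[0,1]$ and call $P$ a copula. We work with the growth condition

$$r_n\to\infty\quad\text{and}\quad r_n\le n^\kappa\ \text{ for some }\kappa<1,\tag{C1}$$

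and with the class $\mathscr P_\gamma$ of copulas that have spectral gap at least $\gamma>0$,

$$\int(a(x)-a(y))^2\,dP(x,y)\ge\gamma\int_0^1a^2\quad\text{for all }a\in L_2(0,1)\text{ with }\int_0^1a=0.\tag{C2}$$

A copula with a density bounded below by $\gamma/2$ belongs to $\mathscr P_\gamma$.

Peng and Schick (2018) reject the hypothesis of equal marginals if $S_n$ exceeds an upper quantile of the chi-square distribution with $r_n$ degrees of freedom. Their Corollary 4 justifies this by proving

$$\frac{S_n-r_n}{\sqrt{2r_n}}\Longrightarrow N(0,1)\tag{1.1}$$

under (C2), $r_n\to\infty$ and $r_n^4=o(n)$. We ask how far the last condition can be relaxed under the same assumption on the copula. The answer is governed by

$$\beta_n=\frac{r_n^{3/2}\log^2n}{n}.$$

**Theorem 1.** *Suppose (C1) holds and $0<\gamma<2$. Then (1.1) holds for every sequence of copulas $P_n$ in $\mathscr P_\gamma$ if and only if $\beta_n\to0$, that is, $r_n=o(n^{2/3}/\log^{4/3}n)$.*

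Singular copulas are included in this theorem. The next theorem shows that the obstruction persists if the copula may not change with $n$.

**Theorem 2.** *Suppose (C1) holds and $0<\gamma<2$.*

(a) *If $\beta_n$ is bounded, then (1.1) holds for every fixed copula in $\mathscr P_\gamma$ that has a Lebesgue density.*

(b) *If $\beta_n$ is unbounded, then there is a fixed copula with a density bounded below by $\gamma/2$ under which $(S_n-r_n)/\sqrt{2r_n}$ tends to infinity in probability along a subsequence.*

In case (b) the probability of rejecting the true null hypothesis has upper limit one at every nominal level.

Section 2 presents the example behind the lower bounds. Section 3 relates the results to earlier work. Section 4 contains technical lemmas, and Section 5 derives an expansion of $S_n$ from them. The theorems are proved in Section 6.

## 2. An example

Suppose (C1) holds and $\liminf\beta_n>0$. Write $r=r_n$, $\ell=\log n$ and $e_m(x)=\exp(2\pi imx)$. Let $F_N=\sum_{|m|<N}(1-|m|/N)e_m\ge0$ denote the Fejér kernel. Set

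$$L=\lceil\sqrt r+\ell^3r^2/n\rceil,\qquad q=\lceil(r+L)/2\rceil,\qquad N_1=2L,\qquad N_2=\lfloor r/\ell\rfloor.\tag{2.1}$$

For large $n$ we have $N_1<N_2<q$ and $\log(N_2/N_1)=\log(n/r)+O(\log\ell)$. With $f_n(x)=\cos(2\pi qx)$ and $F=F_{N_2}-F_{N_1}$, define

$$c_n(x,y)=\frac13\Big\{1+f_n(x-y)+(F_{N_1}+F_{N_2})(x-y)+\frac{f_n(x)-f_n(y)}2\,F(x-y)\Big\}.$$

This function is nonnegative because $|f_n|\le1$. Its last term integrates to zero in each variable, because the Fourier coefficients of $F$ vanish at $0$ and $\pm q$. Thus $c_n$ is a copula density.

**Theorem 3.** *Suppose (C1) holds and $\liminf\beta_n>0$. Fix $\epsilon\in(0,1)$ and a strictly positive copula density $p_*$ that is a trigonometric polynomial of period one in each variable. Let $P_n$ have density $p_n=(1-\epsilon)p_*+\epsilon c_n$. Then*

$$S_n=r_n+U_n+(1+o_p(1))\,\frac{\epsilon^3}{3456}\,\frac{r_n^2}{n}\log^2\frac n{r_n},$$

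*where $U_n/\sqrt{2r_n}\Longrightarrow N(0,1)$.*

The simplest choice is $p_*=1$. If $\beta_n\to\beta\in(0,\infty)$, then $\log(n/r_n)\sim\ell/3$, and the left-hand side of (1.1) has a normal limit with variance one and mean $\epsilon^3\beta/(31104\sqrt2)$.

## 3. Discussion of the results

**Remark 1.** The closest earlier result we know is the corollary of Peng and Schick quoted above. Its proof, which draws on Peng and Schick (2005), replaces $v\circ\mathbb H$ by $v$. That step is not available for $r_n$ of larger order than $\sqrt n$, since the error in $\mathbb H$ then exceeds the period of $\psi_{r_n}$. We compare the linear spans of the two systems of scores instead. For two independent samples, Zhou, Zheng and Zhang (2017) treat the maximum of the cosine rank components and allow $o((n/\log n)^{1/4})$ of them.

The exponent $2/3$ is familiar from likelihood ratio statistics; see Portnoy (1988) and He, Meng, Zeng and Xu (2021). Shen and Xu (2026) prove normality of the empirical likelihood ratio and of the studentized quadratic form for independent, uniformly sub-Gaussian vectors of dimension $o((n/\log n)^{2/3})$. Like them, we use leave-out arguments and the Hoeffding decomposition. Their result does not apply here, as the ranks make the vectors $\hat w_j$ dependent.

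**Remark 2.** Here is an informal explanation of the logarithm. The bias of $S_n$ comes from the joint influence of two observations on the scores and on the studentizing matrix. An observation acts on the ranks through the kernel $\mathbf 1[x\le u]$. Multiplication by this kernel is triangular truncation, whose norm on $N\times N$ matrices is of order $\log N$ (Kwapień and Pełczyński, 1970). Each of the two observations can therefore contribute one logarithm.

The density $c_n$ is built to realize both. Its antisymmetric term collects equal contributions from all dyadic scales between $N_1$ and $N_2$ at the single frequency $q$. The term $f_n(x-y)$ changes the variance at that frequency and so prevents these contributions from cancelling. Remark 4 shows that the logarithm is absent when the marginal is known.

**Remark 3.** Asymmetry is essential for the bias. If $P$ is exchangeable, the term $B_n$ of Section 5 vanishes, because $k_{12}$ changes sign when $X_1$ and $Y_1$ are interchanged. The null models simulated by Peng and Schick are all exchangeable.

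Our statements are asymptotic, and the constant in Theorem 3 has not been optimized. We do not treat sequences that violate (C1), and we leave open whether part (a) of Theorem 2 extends to singular copulas.

## 4. Auxiliary lemmas

In Sections 4 and 5 we assume (C1) and (C2), allow $P$ to depend on $n$, and take $n$ large. Put $\delta=r/n$. Then $\delta\ell^a\to0$ for every $a$, and $n\delta^2\ell^2=\beta_n\sqrt r$. The integer $L$ in (2.1) satisfies $L\to\infty$ and $L=o(r)$. Constants $C$ do not depend on $n$ or the data, and $O$- and $o$-bounds are uniform in the data. All arguments remain valid along subsequences.

We write $|\cdot|$, $|\cdot|_o$ and $|\cdot|_{HS}$ for the euclidean, operator and Hilbert–Schmidt norms. The norm of $L_2(0,1)$ is $\|\cdot\|_2$, and $\|\cdot\|$ is the $L_2$-norm of a random variable. Transposition does not include complex conjugation. For a function $f$ on $[0,1]$ put $Df(x,y)=f(x)-f(y)$. Uniformity of the marginals gives

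$$\int Df\,dP=0,\qquad\int|Df|^2\,dP\le4\|f\|_2^2.\tag{4.1}$$

For $z=(x,y)$ let $h_z(u)=(\mathbf 1[x\le u]+\mathbf 1[y\le u])/2$. Let $A$ be a set of at most three indices. We give complex weights $t=(t_a)_{a\in A}$ to the observations in $A$ and the weight $t_j=1$ to all others, and set

$$H_t=\frac1n\sum_{j=1}^nt_jh_{Z_j},\qquad w_t=D(v\circ H_t),\qquad M_t=\frac1n\sum_{j=1}^nt_jw_t(Z_j)w_t(Z_j)^\top,$$

$$k_{ij}(t)=w_t(Z_i)^\top M_t^{-1}w_t(Z_j).$$

For $t=0$ we write $H$, $w$ and $M$. If all weights equal one we write $k_{ij}$, so that $S_n=n^{-1}\sum_{i,j}k_{ij}$. Put $k=k_{12}$. Let $k^{(3)}$, $k^{(4)}$ and $k^{(34)}$ be the versions of $k$ in which the indicated observations have weight zero. Each of these four variables is $n$ times an entry of an orthogonal projection matrix and hence is bounded by $n$.

Divide $(0,1]$ into $K=\lceil\sqrt{nr}\rceil$ equal cells, and note that $r/K\to0$ and $K\ell/n\to0$. Let $G_A$ be the event, determined by the $Z_j$ with $j\notin A$, on which no coordinate is zero, different pairs share no coordinate value,

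$$|H(x)-H(y)-(x-y)|\le C\big(\sqrt{|x-y|\ell/n}+\ell/n\big),\qquad 0\le x,y\le1,\tag{4.2}$$

and, for all real $f$ that are constant on the cells,

$$\Big|\frac1n\sum_{j\notin A}Df(Z_j)^2-\int(Df)^2\,dP\Big|\le C\sqrt{K\ell/n}\,\|f\|_2^2.\tag{4.3}$$

For large $C$, this event has probability at least $1-n^{-10}$. For (4.2), apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$ and use monotonicity.

For (4.3), use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). It states that independent centered symmetric $K\times K$ matrices $\Xi_j$ with $|\Xi_j|_o\le R$ and $|\sum E[\Xi_j^2]|_o\le\sigma^2$ satisfy $|\sum\Xi_j|_o>x$ with probability at most $2K\exp(-x^2/(2\sigma^2+2Rx/3))$. We apply it to the centered versions of $De(Z_j)De(Z_j)^\top$, where $e$ is $\sqrt K$ times the vector of cell indicators. Here $R=2K$ and $\sigma^2=8Kn$.

Let $\mathscr T$ be the space of functions $b(u)=\sum_{|j|\le3r}\hat b_je^{i\pi ju}$, with norm $\|b\|_*=(\sum|\hat b_j|^2)^{1/2}$. Put $v_d=v^{(d)}/(\pi r)^d$, where $v^{(d)}$ is the $d$-th derivative. Then $|v_d|\le\sqrt{2r}$ on the real line and $\|\theta^\top v_d\|_*\le|\theta|$.

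**Lemma 1.** *On $G_A$ the following hold uniformly over $b_1,b_2$ in the unit ball of $\mathscr T$.*

(a) $\int|b_1\circ H|^2\,dx+\int|b_1\circ H|^2\,dH\le C$.

(b) $\int_0^1(b_1b_2)\circ H\,dx=\int_0^1b_1b_2\,du+o(1)$.

(c) *If $f_a=h_a\cdot(b_a\circ H)$ with $|h_a|\le1$ and $|h_a'|\le r$ for $a=1,2$, then*
$$\frac1n\sum_{j\notin A}Df_1(Z_j)Df_2(Z_j)=\int Df_1Df_2\,dP+o(1).$$

(d) *The matrices $M$ and $\int ww^\top dP$ have eigenvalues in $[\gamma/2,5]$ and differ by $o(1)$ in operator norm.*

*Proof.* Put $u_j=H(j/K)$. By (4.2), $u_j-u_{j-1}=(1+o(1))/K$. Let $b$ lie in the unit ball, and let $o_j$ be its oscillation on $[u_{j-1},u_j]$. The Cauchy–Schwarz inequality gives

$$K^{-1}\sum_jo_j^2\le CK^{-2}\|b'\|_2^2\le C(r/K)^2=o(1).$$

Hence $b\circ H$ is within $o(1)$, in both $L_2(dx)$ and $L_2(dH)$, of the step function with value $b(u_j)$ on the $j$-th cell. Likewise $b$ is within $o(1)$ in $L_2(du)$ of the step function with value $b(u_j)$ on $(u_{j-1},u_j]$. The interval $(u_K,1]$ is negligible, as its length is at most $3/n$ and $|b|^2\le7r$. This proves (a) and (b).

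The oscillation of $h_a$ on a cell is $o(1)$, so $f_a$ has a step approximation of the same kind. Now (c) follows from (4.3) by polarization, together with (4.1) and the bound $n^{-1}\sum_{j\notin A}|Df(Z_j)|^2\le4\int|f|^2\,dH$.

For a real unit vector $\theta$, part (b) shows that $\theta^\top v\circ H$ has mean $o(1)$ and second moment $1+o(1)$. Thus (d) follows from (C2), (4.1) and (c). □

The next lemma says that passing to ranks moves a frequency by less than $L$, up to a small error.

**Lemma 2.** *On $G_A$, for each integer $\omega\in[0,2r]$ there is a complex linear combination $b_\omega$ of the functions $\cos(\pi ju)$ with $j\ge0$ and $|j-\omega|<L$, such that $|b_\omega|\le2$ and, uniformly in $\omega$,*

$$\big\|(\pi r)^{-d}b_\omega^{(d)}\circ H-(i\omega/r)^de^{i\pi\omega\,\cdot}\big\|_2=o(1),\qquad d=0,1,2.$$

*Proof.* Put $\zeta(x)=\exp(i\pi\omega(x-H(x)))$. For $u\in[0,1]$ let $x_u$ be the smallest $x\in[0,1]$ with $H(x)\ge\min(u,H(1))$. Then $|H(x_u)-u|\le3/n$. Define

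$$\sigma(u)=\frac12\int_0^1F_L\Big(\frac{u-u'}2\Big)\zeta(x_{u'})\,du',\qquad b_\omega(u)=e^{i\pi\omega u}\sigma(u)+e^{-i\pi\omega u}\sigma(-u).$$

We have $|\sigma|\le1$, and $b_\omega$ has the required form.

Let $s=\min(\sqrt L,\ell)/L$, so that $s\to0$, $Ls\to\infty$ and $s\ge\ell/n$. If $|u'-H(x)|\le s$, then (4.2) gives first $|x_{u'}-x|\le Cs$ and then

$$|\zeta(x_{u'})-\zeta(x)|\le Cr\sqrt{s\ell/n}\le C\ell^{-1/2}.$$

The kernel $F_L(u/2)/2$ is a probability density on $[-1,1]$ with mass at most $C/(Ls)$ outside $[-s,s]$. Therefore $\sigma(H(x))=\zeta(x)+o(1)$ and $\sigma(-H(x))=o(1)$ whenever $s\le H(x)\le1-s$. The remaining $x$ form a set of measure $o(1)$. This proves the case $d=0$.

The other cases follow from the product rule, since Bernstein's inequality for trigonometric polynomials gives $|\sigma^{(d)}|\le(\pi L)^d$, and $L=o(r)$. □

We now use the analytic dependence on the weights. With $\tau=H_t-H$, Taylor's formula reads

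$$v\circ H_t=\sum_{d\ge0}\frac{(\pi r\tau)^d}{d!}\,v_d\circ H.\tag{4.4}$$

Let $\mathbf X_t$ be the matrix with rows $n^{-1/2}w_t(Z_j)^\top$, $j\notin A$. By Lemma 1(a), the matrix with rows $n^{-1/2}D(h\cdot v_d\circ H)(Z_j)^\top$, $j\notin A$, has operator norm at most $C\sup|h|$ on $G_A$. If all $|t_a|\le\rho/\delta$ with $\rho\le1$, then $|\tau|\le3\rho/r$, and we obtain

$$|w_t|\le C\sqrt r,\qquad|\mathbf X_t-\mathbf X_0|_o\le C\rho,\qquad|M_t-M|_o\le C\rho,\tag{4.5}$$

with $C$ independent of $\rho$. From now on $\rho$ is a sufficiently small positive constant. Then $M_t^{-1}$ is holomorphic and bounded on this polydisc.

**Lemma 3.** *One has $\|k-k^{(3)}\|\le C\delta\sqrt\ell$ and $\|k-k^{(3)}-k^{(4)}+k^{(34)}\|\le C\delta^2\sqrt\ell$.*

*Proof.* Take $A=\{3,4\}$, work on $G_A$, and let $|t_3|,|t_4|\le\rho/\delta$. The matrix $\mathbf K_t=\mathbf X_tM_t^{-1}\mathbf X_t^\top$ has entries $k_{ij}(t)/n$. We claim that

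$$|\mathbf K_t-\mathbf K_0|_{HS}\le C\sqrt\ell.\tag{4.6}$$

Let $\mu$ be the probability measure on the grid $\{j/(2n):0\le j\le2n\}$ with mass $1/(4n)$ at the endpoints and $1/(2n)$ elsewhere. The functions $\cos(\pi lu)$, $0\le l\le2n$, form an orthogonal basis of $L_2(\mu)$ with squared norms $1/2$ or $1$. The discrete Parseval identity also gives $\int|b|^2d\mu\le2\|b\|_*^2$ on $\mathscr T$.

At an atom $x$ of $H$ we have $\mathbf 1[x'\le x]=\mathbf 1[H(x'-)<H(x)]$. Thus $\tau=\tilde\tau\circ H$ at the atoms, for a step function $\tilde\tau$ with at most four jumps and $|\tilde\tau|\le2\rho/r$. Decompose

$$v(u+\tilde\tau(u))=\text{constant}+\Gamma^\top v(u)+e(u),$$

where the coordinates of $e$ are orthogonal to $1,\psi_1,\dots,\psi_r$ in $L_2(\mu)$. Taylor's formula gives $|\Gamma-I|_o\le C\rho\le1/2$.

On each of at most five intervals, the $j$-th coordinate of the left-hand side is a linear combination of $e^{\pm i\pi ju}$ with bounded coefficients. Summing geometric series shows that its inner product with $\cos(\pi lu)$ is at most $C/(l-j)$ in modulus for $r<l\le2n$. Therefore

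$$\int|e|^2\,d\mu\le C\sum_{j\le r}\sum_{l>r}(l-j)^{-2}\le C\ell.$$

Each grid point occurs at most twice among the $H(X_j),H(Y_j)$, $j\notin A$. Hence $\tilde{\mathbf X}=\mathbf X_t\Gamma^{-1}$ satisfies $|\tilde{\mathbf X}-\mathbf X_0|_{HS}\le C\sqrt\ell$.

The matrix $\tilde M=(\Gamma^{-1})^\top M_t\Gamma^{-1}$ equals $\tilde{\mathbf X}^\top\tilde{\mathbf X}$ plus a matrix of rank at most two and bounded norm. The operator norms of $\tilde{\mathbf X}$ and $\tilde M^{-1}$ are bounded by (4.5). It follows that $\tilde M-M$, and then $\tilde M^{-1}-M^{-1}$, have Hilbert–Schmidt norm at most $C\sqrt\ell$. Since $\mathbf K_t=\tilde{\mathbf X}\tilde M^{-1}\tilde{\mathbf X}^\top$, this proves (4.6).

By Cauchy's estimates, the coefficient of $t_3^at_4^b$ in $\mathbf K_t-\mathbf K_0$ has Hilbert–Schmidt norm at most $C\sqrt\ell(\delta/\rho)^{a+b}$. So on $\{0,1\}^2$ the first differences of $\mathbf K_t$ have norm at most $C\delta\sqrt\ell$, and the mixed difference has norm at most $C\delta^2\sqrt\ell$. Square these bounds, take expectations, and use that the $(n-2)(n-3)$ off-diagonal entries are identically distributed. The complement of $G_A$ adds at most $Cn^{-4}$ to the norms in the lemma. □

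For the next lemma let $A$ be $\{1,2\}$ or $\{1,2,3\}$. Fix $Z_3,\dots,Z_n$ such that $G_A$ holds, and regard $k(t)=k_{12}(t)$ as a kernel in the variables $z_1=Z_1$ and $z_2=Z_2$. Let $M_t^\circ$ be $M_t$ without the summands $j=1,2$. Put $g_{ab}=w_t(z_a)^\top(M_t^\circ)^{-1}w_t(z_b)$ and $g(t)=g_{12}$.

**Lemma 4.** *Let $Q$ be any copula, and view the kernels as operators on $L_2(Q)$. If $|t_1|,|t_2|\le\rho/(\delta\ell)$ and $|t_3|\le\rho/\delta$, then*

$$|k(t)|_o\le C,\qquad|k(t)|_{HS}\le C\sqrt r,\qquad|k(t)-g(t)|_o\le C/\ell,$$

*with $C$ independent of $Q$.*

*Proof.* Let $N=n^4$. Whenever $h_{z_1}$ or $h_{z_2}$ is evaluated at a coordinate of another pair, replace each comparison $x\le u$ by $\lceil Nx\rceil\le\lceil Nu\rceil$. This changes the kernels only on a set of $Q\otimes Q$-measure at most $Cn/N$. By the argument for (4.5), the kernels are bounded by $Cr$ before and after the change. The change therefore has Hilbert–Schmidt norm $O(n^{-1/2})$, and it suffices to treat the modified kernels.

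For a function $\Psi(z_1,z_2)$ with values in a normed space, let $\|\Psi\|_\otimes$ be the infimum of the sum of the norms of the constants $\Psi_m$ over all representations

$$\Psi(z_1,z_2)=\sum_m\alpha_m(z_1)\alpha_m'(z_2)\Psi_m,\qquad|\alpha_m|,|\alpha_m'|\le1.$$

This norm is submultiplicative.

For $a,a'\in\{0,\dots,N\}$, the number $\mathbf 1[a\le a']$ is the indicator of $\{0,\dots,N\}$ evaluated at $a'-a$ modulo $2N+1$. The discrete Fourier coefficients of this indicator are $O(1/(1+|m|))$ for $|m|\le N$, so their absolute sum is $O(\ell)$. Consequently the vector of values of $\tau$ at the coordinates of $Z_3,\dots,Z_n$, with the maximum norm, has $\|\cdot\|_\otimes\le C\rho/r$. The same bound holds for the value of $\tau$ at each coordinate of $z_1$ and $z_2$, because a comparison within a pair is a bounded function of that pair alone.

The derivation of (4.5) from (4.4) now works in the norm $\|\cdot\|_\otimes$ and gives $\|M_t^\circ-M\|_\otimes\le C\rho$. The Neumann series then gives $\|(M_t^\circ)^{-1}\|_\otimes\le C$.

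Let $\mathscr F$ be the class of $\mathbb C^r$-valued functions $f$ with $|f|\le\sqrt r$ and $\int|\theta^\top f|^2dQ\le|\theta|^2$ for all $\theta$. It is stable under multiplication by scalar functions bounded by one and by matrices of norm at most one. By Lemma 1(a) it contains $v_d(H(x))/C$ and $v_d(H(y))/C$. Using (4.4) once more, we find

$$g_{ab}=\sum_m\lambda_m\,\alpha_m(z_1)\alpha_m'(z_2)\,f_m(z_a)^\top\tilde f_m(z_b),\qquad\sum_m|\lambda_m|\le C,\quad f_m,\tilde f_m\in\mathscr F.$$

For $f,\tilde f\in\mathscr F$, the kernel $f(z_1)^\top\tilde f(z_2)$ has operator norm at most one and Hilbert–Schmidt norm at most $\sqrt r$. Hence $|g_{12}|_o\le C$ and $|g_{12}|_{HS}\le C\sqrt r$.

Moreover, pointwise multiplication of a kernel by $f(z_a)^\top\tilde f(z_b)$ increases either of its norms by a factor of at most $r$. For the Hilbert–Schmidt norm, and for $a=b$, this is immediate. For the operator norm with $a\ne b$, expand the inner product over the coordinates $j$ and use

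$$\sum_j\|\phi f_j\|_{L_2(Q)}\|\tilde\phi\tilde f_j\|_{L_2(Q)}\le r\|\phi\|_{L_2(Q)}\|\tilde\phi\|_{L_2(Q)}.$$

Finally, the Woodbury identity yields

$$k(t)=\frac{g_{12}}{(1+t_1g_{11}/n)(1+t_2g_{22}/n)-t_1t_2g_{12}^2/n^2}.$$

The denominator is one plus a multiplier of norm at most $C/\ell$, for both kernel norms. A geometric series completes the proof. □

## 5. An expansion of the statistic

Let $E_i$ denote integration with respect to $Z_i$, and put $\Delta_i=I-E_i$. With $W=\int Dv\,Dv^\top dP$ and $k_{ij}^*=Dv(Z_i)^\top W^{-1}Dv(Z_j)$, define

$$U_n=\frac1n\sum_{i\ne j}k_{ij}^*,\qquad B_n=\frac1n\sum_{i\ne j}E_iE_jk_{ij}.$$

**Proposition 1.** *Under (C1) and (C2), one has $U_n/\sqrt{2r}\Longrightarrow N(0,1)$, $\|B_n\|\le C\beta_n\sqrt r$, and*

$$\|S_n-r-U_n-B_n\|\le\sqrt r\,\big(o(1)+C\beta_n/\ell\big).$$

*Proof.* Corollary 3(b) of Peng and Schick (2018) states that $(|n^{-1/2}\sum\xi_j|^2-r)/\sqrt{2r}\Longrightarrow N(0,1)$ for independent and identically distributed centered vectors of dimension $r\to\infty$ with identity dispersion matrix and $E[|\xi_1|^4]=o(nr)$. It applies to $\xi_j=W^{-1/2}Dv(Z_j)$, since $|\xi_j|^2\le8r/\gamma$. The diagonal part $n^{-1}\sum|\xi_j|^2$ has mean $r$ and variance $O(r^2/n)=o(r)$. This gives the limit of $U_n$.

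If $t_2=0$, then $H_t$ and $M_t$ do not involve $Z_2$, and (4.1) gives $E_2k(t)=0$. The same holds for the index 1. Take $A=\{1,2\}$. By Lemma 4, $E_1E_2k(t)$ is a bounded holomorphic function, and it vanishes if $t_1t_2=0$. Let $\dot g=\partial_{t_1}\partial_{t_2}g(0)$. Lemma 4, Cauchy's estimates and $\delta^3\ell^3=o(\delta^2\ell)$ give, on $G_A$,

$$E_1E_2k=E_1E_2\dot g+O(\delta^2\ell),\qquad|\dot g|_o\le C\delta^2\ell^2.\tag{5.1}$$

The last bound holds on $L_2(Q)$ for every copula $Q$. The bound on $B_n$ follows. Here and below the complement of $G_A$ contributes $O(n^{-4})$ to the norm of a summand.

Next take $A=\{1,2,3\}$. The $L_2(P)$-valued function $E_2k(t)$ is bounded and vanishes at $t_2=0$. Cauchy's estimates now give

$$\|E_2k\|\le C\delta\ell,\qquad\|E_2(k-k^{(3)})\|\le C\delta^2\ell.\tag{5.2}$$

We also need

$$\|k-k_{12}^*\|=o(\sqrt r).\tag{5.3}$$

To see this, return to $A=\{1,2\}$ and work on $G_A$. Lemma 4 gives $|k-k(0)|_{HS}\le C\delta\ell\sqrt r$. Let $\Pi$ and $\Pi_*$ be the orthogonal projections in $L_2(P)$ onto the spans of the coordinates of $w$ and of $Dv$. Both have rank $r$, and $\Pi_*$ has kernel $k_{12}^*$. By Lemma 1(d), $|k(0)-\Pi|_{HS}=o(\sqrt r)$.

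Taking real parts in Lemma 2 shows that $(I-\Pi)D\psi_j=o(1)$ in $L_2(P)$, uniformly in $j\le r-L$. Since $W\ge\gamma I$ and $L=o(r)$, we get

$$|\Pi-\Pi_*|_{HS}^2=2|(I-\Pi)\Pi_*|_{HS}^2\le\frac2\gamma\sum_{j=1}^r\|(I-\Pi)D\psi_j\|_{L_2(P)}^2=o(r).$$

This proves (5.3).

A square-integrable function $T$ of the sample has the orthogonal Hoeffding decomposition $T=\sum_JT_J$ with $T_J=\prod_{i\in J}\Delta_i\prod_{i\notin J}E_i\,T$; see Efron and Stein (1981). It yields the following discrete analogues of the standard bounds for Skorohod integrals:

$$\Big\|\sum_i\Delta_iT_i\Big\|^2\le\sum_i\Big(\|T_i\|^2+\sum_{l\ne i}\|\Delta_lT_i\|^2\Big),\tag{5.4}$$

$$\Big\|\sum_{i\ne j}\Delta_i\Delta_jT_{ij}\Big\|^2\le\sum_{i\ne j}\Big(2\|T_{ij}\|^2+4\sum_l\|\Delta_lT_{ij}\|^2+\sum_{l\ne l'}\|\Delta_l\Delta_{l'}T_{ij}\|^2\Big),\tag{5.5}$$

where $l,l'\notin\{i,j\}$ in (5.5). Indeed, the $J$-components of the sums on the left have $|J|$ and $|J|(|J|-1)$ terms, respectively. Apply the Cauchy–Schwarz inequality to each component. Then write $|J|=1+(|J|-1)$ in the first case and $|J|(|J|-1)=2+4s+s(s-1)$, with $s=|J|-2$, in the second.

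The sum $n^{-1}\sum_ik_{ii}$ is the rank of $\sum\hat w_j\hat w_j^\top$, which equals $r$ on $G_\emptyset$. Thus, up to a term of norm $O(n^{-4})$,

$$S_n-r-U_n-B_n=\frac2n\sum_j\sum_{i\ne j}\Delta_iE_jk_{ij}+\frac1n\sum_{i\ne j}\Delta_i\Delta_j(k_{ij}-k_{ij}^*).$$

The operator $\Delta_l$ is a contraction that annihilates variables not involving $Z_l$. By (5.2) and (5.4), applied for each fixed $j$, the first term has norm at most $C(\sqrt n\,\delta\ell+n\delta^2\ell)$. By (5.3), (5.5) and Lemma 3, the second has norm at most $o(\sqrt r)+C(\sqrt n\,\delta+n\delta^2)\sqrt\ell$. The proposition follows, since $\sqrt n\,\delta\ell=o(\sqrt r)$ and $n\delta^2\ell=\beta_n\sqrt r/\ell$. □

**Remark 4.** Suppose the common marginal is known and is used in place of $\mathbb H$. Then $w_t=Dv$ for all $t$, Lemma 1 holds with $b$ in place of $b\circ H$, and $\Pi=\Pi_*$. The matrix in (4.6) has rank at most two and bounded norm. The first two bounds of Lemma 4 hold for all $|t_a|\le\rho/\delta$, because no comparisons occur. The proof above then gives $\|S_n-r-U_n\|\le o(\sqrt r)+Cr^2/n$. So this version of the statistic satisfies (1.1) uniformly over $\mathscr P_\gamma$ whenever $r\to\infty$ and $r=o(n^{2/3})$.

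## 6. Proof of the theorems

We first derive a formula for the integral of $\dot g$. Take $A=\{1,2\}$ and work on $G_A$. For bounded complex functions $h,\tilde h$ put $\tilde v=v\circ(H+(th+t'\tilde h)/(\pi r))$. Let $\Lambda[h,\tilde h](x,x')$ be the coefficient of $tt'$ in

$$\tilde v(x)^\top\Big(\frac1n\sum_{j\ge3}D\tilde v(Z_j)D\tilde v(Z_j)^\top\Big)^{-1}\tilde v(x').\tag{6.1}$$

It is bilinear in $(h,\tilde h)$. By (4.4) and parts (a) and (d) of Lemma 1, as an operator on $L_2(0,1)$ it satisfies

$$|\Lambda[h,\tilde h]|_o\le C\sup|h|\,\sup|\tilde h|.\tag{6.2}$$

Let $Q$ be a copula whose density $p$ is a trigonometric polynomial, and choose any finite representation

$$\frac12\int_0^u(p(x,y)-p(y,x))\,dy=\sum_m\phi_m(x)h_m(u)\tag{6.3}$$

with bounded functions $\phi_m,h_m$. Then

$$\iint\dot g\,dQ\,dQ=(\pi\delta)^2\sum_{m,m'}\int_0^1\phi_m\,\Lambda[h_m,h_{m'}]\phi_{m'}\,dx.\tag{6.4}$$

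To verify this, note that $\dot g(z_1,z_2)$ is obtained from $(\pi\delta)^2\Lambda[h_{z_1},h_{z_2}]$ by applying $D$ in both arguments. For fixed $z_2$ it has the form $J(x_1,h_{z_1})-J(y_1,h_{z_1})$, where $J(x,h)$ is linear in finitely many values of $h$. Since $h_{(x,y)}=h_{(y,x)}$, its integral over $z_1$ equals

$$\int_0^1J\Big(x,\int_0^1h_{(x,y)}\,(p(x,y)-p(y,x))\,dy\Big)dx.$$

The inner integral is the function in (6.3), because the marginals agree. The same computation for $z_2$ gives (6.4).

**Proof of Theorem 3.** Constants may now depend on $\epsilon$ and $p_*$. Call a pair of integers $(m,m')$ *separated* if $N_1\le|m|,|m'|<N_2$ and $|m-m'|\ge N_1$. Put

$$\chi_1=\mathbf 1[m'>0],\qquad\chi_2=\mathbf 1[m<m'],\qquad\chi_3=\mathbf 1[m<0],$$

$$\lambda(m,m')=\frac{\chi_2-\chi_1-\chi_3}2+\frac\epsilon{12}\chi_1\chi_3.$$

Write $\eta_j=e_{q+j}$. The main step is to show that, uniformly over separated pairs,

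$$\big\|\Lambda[e_m,e_{m'}]\eta_{-m'}-\lambda(m,m')\eta_m\big\|_2=o(1).\tag{6.5}$$

We compute with polynomials in $t,t'$ modulo $t^2$ and $t'^2$. Error terms refer to the norms of the four coefficients. Define bounded operators from $\mathbb C^r$ to $L_2(0,1)$ by $\Phi_d\theta=\theta^\top v_d\circ H$ and

$$\Phi=\Phi_0+(te_m+t'e_{m'})\Phi_1+tt'e_{m+m'}\Phi_2.$$

Transposes are taken for the bilinear form $\int\phi\tilde\phi\,dx$. Let

$$\mathscr A\phi(x)=2\phi(x)-\int_0^1(p_n(x,y)+p_n(y,x))\phi(y)\,dy.$$

Then $\int\tilde\phi\,\mathscr A\phi\,dx=\int D\tilde\phi\,D\phi\,dP_n$ and $|\mathscr A|_o\le4$. By Lemma 1(c), the matrix inverted in (6.1) equals $\Phi^\top\mathscr A\Phi+o(1)$. In view of Lemma 1(d), the operator $\Lambda[e_m,e_{m'}]$ is, up to $o(1)$, the $tt'$-coefficient of

$$\mathscr K=\Phi(\Phi^\top\mathscr A\Phi)^{-1}\Phi^\top.$$

All indices $j$ below are $O(N_2)$. For large $n$ the frequency $q+j$ therefore exceeds $N_2$ and the degree of $p_*$. The definition of $c_n$ gives

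$$\mathscr A\eta_j=2\eta_j\quad(j\ne0),\qquad\mathscr A\eta_0=(2-\epsilon/3)\eta_0.\tag{6.6}$$

Let $b$ be the function of Lemma 2 for $\omega=2(q+j)$. Since $\omega/r\to1$, we have $(\pi r)^{-d}b^{(d)}\circ H=i^d\eta_j+o(1)$ for $d=0,1,2$. Put $V=(1+ite_m)(1+it'e_{m'})$. If $j\le-N_1$, then $b=\theta_j^\top v$ for a vector with $|\theta_j|\le2$, and hence

$$V\eta_j=\Phi\theta_j+o(1),\qquad j\le-N_1.\tag{6.7}$$

For every $j$ and $d=1,2$, Lemma 1(b) and an integration by parts give

$$\Phi_d^\top\eta_j=\int_0^1v_db\,du+o(1)=-\frac1{\pi r}\int_0^1v_{d-1}b'\,du+o(1)=-i\Phi_{d-1}^\top\eta_j+o(1).$$

The boundary terms here are $O(r^{-1/2})$. It follows that $\Phi^\top\eta_j=\Phi_0^\top(V^{-1}\eta_j)+o(1)$, and therefore $\Phi^\top(V\eta_j)=\Phi_0^\top\eta_j+o(1)$. If $j\ge0$, then $b$ is orthogonal to $\psi_1,\dots,\psi_r$. Thus

$$\Phi^\top(V\eta_j)=o(1),\qquad j\ge0.\tag{6.8}$$

Now consider

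$$\phi=\frac12\big(\chi_1\eta_{-m'}-it\chi_2\eta_{m-m'}-tt'\chi_3\eta_m\big)+\frac\epsilon{12}tt'\chi_1\chi_3\eta_m.$$

It involves only indices $j\le-N_1$. By (6.7), $V\phi=\Phi\theta+o(1)$ for a polynomial $\theta$ with bounded coefficients. Multiplying out, we find

$$V\phi=\frac{\chi_1}2\eta_{-m'}+\frac{it}2(\chi_1-\chi_2)\eta_{m-m'}+\frac{it'}2\chi_1\eta_0+tt'\lambda(m,m')\eta_m.$$

By (6.6), $\mathscr AV\phi=2V\phi-it'(\epsilon/6)\chi_1\eta_0$. Consequently

$$\begin{aligned}V^{-1}(\eta_{-m'}-\mathscr AV\phi)={}&(1-\chi_1)\eta_{-m'}-it(1-\chi_2)\eta_{m-m'}\\&-(1-\epsilon\chi_1/6)\big(it'\eta_0+tt'(1-\chi_3)\eta_m\big).\end{aligned}$$

The right-hand side involves only indices $j\ge0$. So (6.8) yields $\Phi^\top\eta_{-m'}=\Phi^\top\mathscr A\Phi\theta+o(1)$, and hence $\mathscr K\eta_{-m'}=V\phi+o(1)$. Comparing the coefficients of $tt'$ proves (6.5).

It remains to evaluate (6.4) for $Q=P_n$. The Fourier coefficients of $F$ are even, vanish for $|m|\ge N_2$, and satisfy $0\le\hat F(m)\le\min(1,|m|/N_1)$. Put $a_0=0$ and $a_m=\hat F(m)/(2\pi im)$ for $m\ne0$. Then

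$$a_{-m}=-a_m,\qquad|a_m|\le\frac1{N_1},\qquad\sum|a_m|\le C\ell,\qquad\sum|a_m|^2\le C,$$

$$\sum_{m>0}a_m=\frac{\log(N_2/N_1)}{2\pi i}+O(1).$$

For $p=p_n$, the left-hand side of (6.3) equals

$$\frac\epsilon6\sum_ma_m(f_ne_{-m})(x)\,e_m(u)-\frac\epsilon6f_n(x)\sum_ma_me_{-m}(x)-\frac\epsilon6\sum_m\hat F(m)e_{-m}(x)\int_0^uf_ne_m\,dy$$

plus a fixed finite sum coming from $p_*$. Everything except the first sum has a representation (6.3) with $\sum\|\phi_m\|_2\sup|h_m|\le C$. For the second term this follows from Parseval's identity. The third has at most $2N_2$ summands, and each integral in it is $O(1/r)$. By (6.2) and (6.4),

$$E_1E_2\dot g=\frac{(\pi\delta\epsilon)^2}{36}\sum_{m,m'}a_ma_{m'}\int_0^1f_ne_{-m}\,\Lambda[e_m,e_{m'}](f_ne_{-m'})\,dx+O(\delta^2\ell).$$

For separated pairs, (6.5) and its complex conjugate show that the integral equals

$$\tfrac14\big(\lambda(m,m')+\lambda(-m,-m')\big)+o(1).$$

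The other pairs have total weight $\sum|a_ma_{m'}|=O(\ell)$, and their integrals are bounded. Hence

$$E_1E_2\dot g=\frac{(\pi\delta\epsilon)^2}{72}\sum_{m,m'}a_ma_{m'}\lambda(m,m')+o(\delta^2\ell^2).$$

Since $\sum a_m=0$, the terms of $\lambda$ containing only $\chi_1$ or only $\chi_3$ contribute nothing. The term containing $\chi_2$ contributes $-\frac14\sum a_m^2=O(1)$ to the sum. The product term contributes

$$\frac\epsilon{12}\sum_{m<0}a_m\sum_{m'>0}a_{m'}=\frac{\epsilon}{48\pi^2}\log^2\frac{N_2}{N_1}+O(\ell).$$

Together with (5.1), this shows that, uniformly on $G_A$,

$$E_1E_2k=\frac{\epsilon^3\delta^2}{3456}\log^2\frac nr+o(\delta^2\ell^2).$$

By symmetry and the triangle inequality,

$$\Big\|B_n-\frac{\epsilon^3}{3456}\,\frac{r^2}n\log^2\frac nr\Big\|=o(\beta_n\sqrt r).$$

Since $\log(n/r)\ge(1-\kappa)\ell$ and $\liminf\beta_n>0$, the theorem follows from Proposition 1. □

**Proof of Theorem 1.** If $\beta_n\to0$, Proposition 1 gives (1.1). Otherwise $\beta_n$ is bounded away from zero along a subsequence. Apply Theorem 3 along it with $p_*=1$ and $\epsilon=1-\gamma/2$. The copulas $P_n$ belong to $\mathscr P_\gamma$. Under them the left-hand side of (1.1) is an asymptotically standard normal variable plus a shift that exceeds a positive constant with probability tending to one. Hence (1.1) fails. □

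**Proof of Theorem 2.** (a) Let $P$ have density $p$, and let $\epsilon>0$. A two-dimensional Fejér mean $\tilde p$ of $p$ of sufficiently high order is a copula density and a trigonometric polynomial with $\iint|p-\tilde p|\le\epsilon$. Let $\tilde P$ be its law, and put $Q=(P+\tilde P)/2$. The densities of $P$ and $\tilde P$ with respect to $Q$ are bounded by 2, and their distance in $L_2(Q)$ is at most $\sqrt{2\epsilon}$. The operator bound in (5.1) therefore gives

$$\Big|\iint\dot g\,dP\,dP-\iint\dot g\,d\tilde P\,d\tilde P\Big|\le C\sqrt\epsilon\,\delta^2\ell^2,$$

with $C$ independent of $\epsilon$. For fixed $\tilde p$, the second integral is $O(\delta^2)$ by (6.2) and (6.4). As $\epsilon$ is arbitrary, (5.1) yields $\|B_n\|=o(\beta_n\sqrt r)$. For bounded $\beta_n$, Proposition 1 now gives (1.1).

(b) Pass to a subsequence along which $\beta_n\to\infty$. Start with $p^{(0)}=1$ and $n_0=1$. Given $p^{(j-1)}$ and $n_{j-1}$, put $\epsilon_j=(1-\gamma/2)2^{-j}/n_{j-1}$. By Theorem 3 we can choose $n_j>n_{j-1}$ such that, under the density

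$$p^{(j)}=(1-\epsilon_j)p^{(j-1)}+\epsilon_jc_{n_j},$$

the event $S_{n_j}>r_{n_j}+j\sqrt{2r_{n_j}}$ has probability at least $1-1/j$. Each $p^{(j)}$ is a copula density and a trigonometric polynomial, and it is bounded below by $\prod_l(1-\epsilon_l)\ge\gamma/2$. So the construction can be continued indefinitely.

The densities $p^{(j)}$ converge in $L_1$ to a copula density $p\ge\gamma/2$, with

$$\iint|p-p^{(j)}|\le2\sum_{l>j}\epsilon_l\le2^{1-j}/n_j.$$

The laws of $n_j$ observations under $p$ and under $p^{(j)}$ thus differ by at most $2^{-j}$ in total variation. Under $p$, the above event has probability at least $1-1/j-2^{-j}$, which proves (b). □

## References

[1] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

[2] He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* **108**, 741–748.

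[3] Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**, 43–68.

[4] Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown, marginals: The least squares approach. *J. Multivariate Anal.* **95**, 385–409.

[5] Peng, H. and Schick, A. (2018). Asymptotic normality of quadratic forms with random vectors of increasing dimension. *J. Multivariate Anal.* **164**, 22–39. (Results are cited by their numbers in the preprint version.)

[6] Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

[7] Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

[8] Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

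[9] Zhou, W.-X., Zheng, C. and Zhang, Z. (2017). Two-sample smooth tests for the equality of distributions. *Bernoulli* **23**, 951–989.
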